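# A short proof of the generalized roof duality theorem

Claude

*Autonomous unpublished manuscript*

**Keywords:** roof duality, pseudo-boolean optimization, submodular relaxation

**Abstract.** Kahl and Strandmark proved that a lower bound on a pseudo-boolean function, at least as strong as its generalized roof dual, can be computed in polynomial time. Their theorem concerns submodular relaxations of fixed degree, drawn from a class given by polynomially many linear inequalities. Its proof combines linear programming, submodular function minimization, bisubmodularity and persistency. We give a short proof whose only non-elementary ingredient is that explicitly given linear programs can be solved in polynomial time. The symmetry and expressibility of the relaxations are not used.

## 1. Introduction

Let $\mathbf B=\{0,1\}$, and let $f:\mathbf B^n\to\mathbf Q$ be given as a multilinear polynomial of fixed degree. Computing

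$$f_{\min}=\min_{x\in\mathbf B^n}f(x)$$

is NP-hard, but the minimum of any submodular relaxation of $f$ bounds it from below. The best such bound over a prescribed class of relaxations is the generalized roof dual $g^*_{\rm GRD}$. The main theorem of Kahl and Strandmark [6, Theorem 10] says that, for a recognizable class of expressible functions, a number between $g^*_{\rm GRD}$ and $f_{\min}$ can be found in polynomial time.

The obstacle is that a good relaxation must be large at exponentially many points. We never look for such a relaxation. We only ask for one whose weighted average over a chain of $2n+1$ points is large, and this is a small linear program. Its solution gives an affine minorant of $f$ that reaches $g^*_{\rm GRD}$ at any one prescribed point of $[0,1]^n$. Using these minorants as cuts proves the theorem.

### 1.1. Related work

Roof duality for quadratic functions is due to Hammer, Hansen and Simeone [5], and general submodular relaxations to Kolmogorov [7]. The proof in [6] shows that a symmetric relaxation restricts to a bisubmodular function, and deduces autarky and persistency as in [7]. It then eliminates variables by alternating linear programming with submodular function minimization. It is the only published proof that we know.

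Our two tools are classical, and both are proved in full below. One is Edmonds' greedy inequality [3], which underlies the Lovász extension [8]. The other is the simplex-shrinking step of Yamnitsky and Levin [12]. Bartels [1] showed that this step needs rounding to be polynomial. We handle the rounding by rounding the cut up at the vertices of the simplex.

The greedy inequality and a volume argument are already the ingredients of the classical proof that a *single* submodular function can be minimized in polynomial time [4,8], a fact that [6] takes as given. Our observation is that the same argument proves the whole theorem if the function is chosen afresh at every step. Everything that [6] builds on top of submodular minimization can then be omitted.

The theorem can also be deduced from submodular minimization and the general equivalence of separation and optimization [4]. That would leave the exponentially many constraints to a much heavier result. The proof in Sections 2 and 3 uses neither.

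### 1.2. A brief example

The cubic polynomial

$$f(x)=-2x_1+x_2-x_3+4x_1x_2+4x_1x_3-2x_2x_3-2x_1x_2x_3$$

from [6] is bounded below on $\mathbf B^3$ by both $-2x_1-x_2-x_3$ and $2x_1+x_2+x_3-4$. Either minorant alone gives only $f_{\min}\ge-4$. But their sum is $-4$, so at each point one of them is at least $-2$, which is the true minimum. Thus the minorant may be allowed to depend on the point.

### 1.3. Outline

Section 2 constructs the minorants, and Section 3 proves the theorem. Section 4, which is independent of that proof, shortens the original argument for readers who prefer to take submodular minimization as given.

## 2. Submodular relaxations

A function $g:\mathbf B^{2n}\to\mathbf R$ is *submodular* if

$$g(z\wedge w)+g(z\vee w)\le g(z)+g(w)\qquad\text{for all }z,w,$$

where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

Fix $m\ge\deg f$. A set $\mathcal G$ of submodular multilinear polynomials of degree at most $m$ is *recognizable* if it is described by polynomially many rational linear inequalities in the coefficients. We allow additional variables in this description. Running times are measured in the binary size of $f$ and of the description. In [6] the members of $\mathcal G$ are also assumed to be *expressible*, that is, partial minima of quadratic submodular functions. We drop this assumption.

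### 2.1. Problem formulation

Let $\mathcal R$ be the set of functions $g$ such that

$$g(x,\bar x)=f(x)\quad\text{for all }x\in\mathbf B^n,\tag{A}$$

$$g\in\mathcal G,\tag{B}$$

$$g(x,y)=g(\bar y,\bar x)\quad\text{for all }x,y\in\mathbf B^n,\tag{C}$$

where $\bar x=\mathbf 1-x$.

**Definition 1** ([6]). The *generalized roof dual* of $f$ over $\mathcal G$ is

$$g^*_{\rm GRD}=\max\{\ell\;:\;g\in\mathcal R,\ \ g(z)\ge\ell\text{ for all }z\in\mathbf B^{2n}\}.\tag{1}$$

By (A), $g^*_{\rm GRD}\le f_{\min}$.

*Linearity.* Comparing coefficients turns (A) and (C) into polynomially many linear equations. Hence a linear objective can be maximized over $\mathcal R$ in polynomial time [9, Chapter 13]. If $\mathcal R$ is empty, which linear programming detects, then $g^*_{\rm GRD}=-\infty$ and any lower bound on $f$ will do. We assume from now on that $\mathcal R\ne\emptyset$.

*Integrality.* Scale $f$ and $\mathcal G$ together so that $f$ has integer coefficients, and clear denominators in the description of $\mathcal R$. Let (1) have $d$ variables and constraint coefficients of absolute value at most $H$. The constraints $g(z)\ge\ell$ have coefficients $0,\pm1$, so $d$ and $\log H$ are polynomially bounded. By Cramer's rule, applied to a minimal optimal face, $g^*_{\rm GRD}$ has denominator at most $d!H^d$. With $\varepsilon=1/(2\,d!H^d)$ we therefore have

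$$\lceil g^*_{\rm GRD}-\varepsilon\rceil\ge g^*_{\rm GRD}.\tag{2}$$

### 2.2. Roofs

Borrowing the word from [5], we call an affine function $\lambda:\mathbf R^n\to\mathbf R$ a *roof* if $\lambda\le f$ on $\mathbf B^n$.

**Lemma 2.** *Given a rational point $p\in[0,1]^n$, one can compute in polynomial time a roof $\lambda$ with $\lambda(p)\ge g^*_{\rm GRD}$.*

**Proof.** Put $q=(p,\mathbf 1-p)$, and number the $2n$ coordinates so that $q_1\ge\dots\ge q_{2n}$. Let $w^k\in\mathbf B^{2n}$ have ones exactly in coordinates $1,\dots,k$. For $g\in\mathcal R$, define the affine function

$$A_g(z)=g(w^0)+\sum_{k=1}^{2n}\bigl(g(w^k)-g(w^{k-1})\bigr)z_k .$$

For every $z\in\mathbf B^{2n}$,

$$\bigl(g(w^k)-g(w^{k-1})\bigr)z_k\le g(z\wedge w^k)-g(z\wedge w^{k-1}).$$

Indeed, both sides vanish if $z_k=0$, and if $z_k=1$ this is submodularity for the pair $z\wedge w^k$, $w^{k-1}$. Summing over $k$ gives $A_g(z)\le g(z)$. By (A), the function $\lambda_g(x)=A_g(x,\mathbf 1-x)$ is a roof.

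With $q_0=1$ and $q_{2n+1}=0$, its value at $p$ is

$$\lambda_g(p)=\sum_{k=0}^{2n}(q_k-q_{k+1})\,g(w^k).\tag{3}$$

This expression is linear in $g$, and it is at most $\max f$ because $\lambda_g$ is a roof. Maximize it over $\mathcal R$ by linear programming. Since (3) is a convex combination of values of $g$, the maximum is at least $\max_{g\in\mathcal R}\min_z g(z)=g^*_{\rm GRD}$. □

## 3. Generalized roof duality

### 3.1. Shrinking a simplex

We store a full-dimensional simplex $\Delta\subset\mathbf R^n$ by its barycentric coordinates. These are the affine functions $u_0,\dots,u_n$ with $\sum_i u_i=1$ and $\Delta=\{x: u_i(x)\ge0\text{ for all }i\}$. All data are rational.

**Lemma 3** (after Yamnitsky and Levin [12]). *Let $h$ be an affine function that is negative at the centroid of $\Delta$. One can compute in polynomial time a simplex $\tilde\Delta\supseteq\Delta\cap\{h\ge0\}$ with*

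$$\operatorname{vol}\tilde\Delta\le e^{-1/(16n^3)}\operatorname{vol}\Delta .$$

*Its barycentric coordinates are linear combinations of the $u_i$ whose coefficients are integer multiples of $1/(8n^4)$ in $[-2,2]$.*

**Proof.** Write $h=\sum_{i=0}^n\alpha_iu_i$, numbered so that $\alpha_0$ is largest, and put $s=-(\alpha_1+\dots+\alpha_n)$. The hypothesis says that $\alpha_0<s$. So every $\alpha_i$ is less than $s$, which forces $s>0$ and $\alpha_i\ge-ns$ for all $i$. Scale $h$ so that $s=2n$, and let $t_i=\lceil\alpha_i\rceil/(8n^4)$. Then

$$|t_i|\le\frac1{4n^2}\quad(0\le i\le n),\qquad \sum_{i=1}^nt_i\le-\frac1{8n^3}.$$

Define $\tilde\Delta$ by the barycentric coordinates

$$\tilde u_i=(1-t_i)u_i\quad(1\le i\le n),\qquad \tilde u_0=(1-t_0)u_0+\sum_{i=0}^nt_iu_i .$$

They sum to $1$. They are nonnegative on $\Delta\cap\{h\ge0\}$, because $\sum_{i=0}^n t_iu_i\ge h/(8n^4)$ on $\Delta$.

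The maps $(u_1,\dots,u_n)$ and $(\tilde u_1,\dots,\tilde u_n)$ send $\Delta$ and $\tilde\Delta$, respectively, onto the same standard simplex. Since $\ln(1-t)\ge-t-t^2$ for $|t|\le\frac12$,

$$\ln\frac{\operatorname{vol}\Delta}{\operatorname{vol}\tilde\Delta}=\sum_{i=1}^n\ln(1-t_i)\ge\frac1{8n^3}-\frac n{16n^4}=\frac1{16n^3}.\qquad\square$$

### 3.2. Main result

Let $C$ be one plus the sum of the absolute values of the coefficients of $f$, and put $\theta=\varepsilon/(2C)$. Start with $L=C$ and $\Delta=\{x\ge0:\sum_ix_i\le n\}$. Repeat the following steps $16n^4\lceil\log_2(n/\theta)\rceil$ times, and then output $L$.

1. Compute the centroid $p$ of $\Delta$.
2. If $p\notin[0,1]^n$, let $h$ be one of the functions $x_i$, $1-x_i$ that is negative at $p$. Otherwise take $\lambda$ from Lemma 2, replace $L$ by $\min\{L,\lceil\lambda(p)-\varepsilon\rceil\}$, and let $h=L-1+\varepsilon-\lambda$.
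3. In both cases $h(p)<0$. Replace $\Delta$ by the simplex of Lemma 3.

**Theorem 4** (Kahl and Strandmark [6]). *For a rational polynomial $f$ and a recognizable set $\mathcal G$ of submodular functions, both of fixed degree, a number $L$ with*

$$g^*_{\rm GRD}\le L\le f_{\min}$$

*can be computed in polynomial time.*

**Proof.** Initially $L\ge f_{\min}\ge g^*_{\rm GRD}$. Every update preserves $L\ge g^*_{\rm GRD}$, by Lemma 2 and (2).

Suppose that the output exceeds $f_{\min}$. Both numbers are integers and $L$ never increases, so $L-1\ge f_{\min}$ throughout. Let $x^*$ minimize $f$, and consider the cube

$$K=(1-\theta)x^*+\theta\,[0,1]^n\subseteq[0,1]^n .$$

A roof is at most $f_{\min}$ at $x^*$ and at most $C$ on $[0,1]^n$. On $K$ it is therefore at most

$$(1-\theta)f_{\min}+\theta C\le f_{\min}+\varepsilon\le L-1+\varepsilon .$$

Hence every $h$ in Step 2 is nonnegative on $K$, and $K$ stays inside $\Delta$. But by Lemma 3 the final simplex has volume at most

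$$n^ne^{-n\lceil\log_2(n/\theta)\rceil}<\theta^n=\operatorname{vol}K,$$

a contradiction.

The number of rounds is polynomial. By the last assertion of Lemma 3, after $k$ rounds the coefficients of the $u_i$ have common denominator $n(8n^4)^k$ and absolute value at most $(2n+2)^k$. So each round takes polynomial time. □

**Corollary 5** ([6, Corollary 11]). *If $\deg f\le3$, Theorem 4 applies with $\mathcal G$ the set of all submodular functions of degree at most three.*

**Proof.** We use the criterion of [2]. A cubic polynomial with coefficients $c$ is submodular exactly when its second differences $c_{ij}+\sum_kc_{ijk}z_k$ are nonpositive for all binary $z$. This holds exactly when there are numbers $r_{ijk}$ with $r_{ijk}\ge0$, $r_{ijk}\ge c_{ijk}$ and $c_{ij}+\sum_kr_{ijk}\le0$. Hence the set is recognizable. □

## 4. Relationship to persistency

The algorithm above solves more linear programs than that of [6], and it assigns no variables. If submodular minimization is taken as given, the iteration of [6] can also be justified in a few lines. The change is to keep $f$ and $\mathcal R$ fixed and to move the point at which $g$ is maximized. Then no bound for a reduced function has to be compared with the bound for $f$.

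The overwriting step below is Kolmogorov's autarky [7, Proposition 12], written with one join and one meet. Related statements for ordered labels appear in [10,11].

For $z=(x,y)$, write $z'=(\bar y,\bar x)$. This involution exchanges $\wedge$ and $\vee$, and its fixed points are the points $(x,\bar x)$. Start with $a=\mathbf 0$ and repeat the following steps.

1. Choose $g\in\mathcal R$ maximizing $g(a)$.
2. Find a minimizer $z$ of $g$ on the subcube $[a,a']$, and put $b=z\wedge z'$.
3. If $b=a$, output $g(a)$ and stop. Otherwise replace $a$ by $b$.

**Proposition 6.** *If $\mathcal R\neq\emptyset$, this iteration stops within $n+1$ rounds, and its output lies between $g^*_{\rm GRD}$ and $f_{\min}$.*

**Proof.** We always have $a\le b\le b'\le a'$. So $a$ has at most $n$ ones, and it gains at least one in each round but the last. The program in Step 1 is bounded, since for $a=(x,y)\le a'$ submodularity gives $2g(a)=g(a)+g(a')\le f(x)+f(\bar y)$.

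By submodularity, taking the meet or join of a point of $[a,a']$ with a minimizer on $[a,a']$ cannot increase $g$. By (C), $z'$ is such a minimizer, and hence so are $b$ and $b'=z\vee z'$. If $w=w'\in[a,a']$, then

$$v=(w\vee b)\wedge b'=(w\wedge b')\vee b$$

satisfies $v=v'\in[b,b']$ and $g(v)\le g(w)$. By induction, $[a,a']$ always contains a point $(x,\bar x)$ with $f(x)=f_{\min}$.

At termination $a$ minimizes $g$ on $[a,a']$, so $g(a)\le f_{\min}$. Step 1 gives $g(a)\ge g^*_{\rm GRD}$. □

## 5. Concluding discussion

*Hypotheses.* The proof of Theorem 4 uses only that the members of $\mathcal R$ are submodular, satisfy (A), and have a short linear description. It remains valid if (C) is deleted from Definition 1. Symmetry matters only for assigning variables, as in Section 4.

*Summary.* One small linear program gives a roof that reaches the generalized roof dual at any prescribed point of the cube. A volume comparison turns these roofs into the required lower bound.
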